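# The randomness of optimally balanced designs with implications for restricted randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Designs that keep only the best-balanced treatment assignments are thought to give up randomness in return for balance. In this paper, we determine how much is given up, for $N$ sampled units with a fixed number of continuous covariates. First, we show that the $m$ best-balanced assignments are asymptotically indistinguishable, in total variation and jointly with the outcomes, from independent draws from an ordinary rerandomization design. This holds for $m$ up to a constant times $N$, and the linear order is best possible. Second, we show that without access to the data they are indistinguishable from independent complete randomizations if and only if $m=o(N)$. Third, we derive the assignment correlation of rerandomization for thresholds so strict that the number of acceptable assignments may grow arbitrarily slowly. Finally, we use these results to determine how strict a design can be without added risk, and to give a randomization test for the deterministic optimal design.

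## 1 Introduction

An experimenter who observes covariates can discard assignments that balance them poorly. Rerandomization (Morgan and Rubin, 2012) discards those whose Mahalanobis distance exceeds a threshold. Optimal designs (Bertsimas et al., 2015; Kallus, 2018) may discard all but the best one and its mirror. The usual objection to going this far is that too little randomness remains for robustness or inference (Johansson et al., 2021). Other designs therefore limit the restriction on purpose (Krieger et al., 2019; Harshaw et al., 2024).

Nordin and Schultzberg (2020) give the objection a combinatorial form. Behind their "veil of ignorance", a design is regarded as a random member of a set of indistinguishable designs. The variance of its mean squared error (MSE) is then linear in the *assignment correlation*. They study this quantity for rerandomization by simulation, and suggest that it may become large once stricter designs can be computed.

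Their framework raises a basic question. A design found by optimization is a deterministic function of the covariates. Does it really resemble a design drawn at random, and if so, up to what size?

The asymptotic theory of rerandomization does not reach this question. Li et al. (2018) fix the acceptance probability, and Wang and Li (2022) let it vanish more slowly than a Berry–Esseen error. For an optimal design it is about $2^{-N}$.

The closest results concern number partitioning, which is the problem of balancing one covariate. Mertens (2000) and Bauke et al. (2004) conjectured that its best solutions behave as if the imbalances of different partitions were independent. Borgs et al. (2001, 2009) proved Poisson limits for the imbalances, and asymptotically negligible overlaps, for a *fixed* number of solutions. Turner et al. (2020) determine the size of the optimal imbalance with several covariates.

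We obtain the whole joint law of a number of solutions that grows linearly with $N$, for any fixed number of covariates, and we locate the order at which independence ends. To our knowledge, neither was known even for one normal covariate.

Section 2 states the results. Section 3 draws out their implications for design, and Section 4 discusses their limits. The proofs are in the supplementary material.

## 2 Theory of optimally balanced designs

Let $N$ be even. An assignment vector is a $z\in\{-1,1\}^N$ with $\sum_i z_i=0$, and there are $N_A=\binom{N}{N/2}$ of them. Let $\mathcal Z$ contain one vector from each mirror pair $\{z,-z\}$. A design of size $H=2m$ consists of $z_1,\dots,z_m\in\mathcal Z$ and their mirrors. Its assignment correlation is
$$\varphi=\frac1{m(m-1)}\sum_{j\ne k}\left(\frac{z_j^Tz_k}{N}\right)^2 .$$
Theorem 4 of Nordin and Schultzberg (2020) gives the variance of the MSE of the difference-in-means estimator over all relabelings of a design. It equals $4\psi\mathcal R/N^2$, where $\psi$ depends only on the potential outcomes and
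$$\mathcal R=\frac2H+\frac{H-2}{H}\varphi-\frac1{N-1}.\tag{1}$$

Let $X$ be the $N\times d$ covariate matrix, with $d$ fixed, and let $V=V(X)$ be its sample covariance matrix. The Mahalanobis distance is $M(z)=N^{-1}z^TXV^{-1}X^Tz$.

**Definition.** $Z^*_m$ is the list of the $m$ vectors in $\mathcal Z$ with the smallest $M$, in increasing order. Together with their mirrors they form the *optimally balanced design* $\mathcal W_H^*$. The list $Z^{RR}_m$ consists of $m$ independent uniform draws from $\{z\in\mathcal Z:M(z)\le a\}$, and is arbitrary if this set is empty. The list $Z_m^{CR}$ consists of $m$ independent uniform draws from $\mathcal Z$.

Let $Y_i$ collect whatever else is of interest about unit $i$, such as its potential outcomes and unobserved covariates. It may be empty. We write $d_{TV}$ for the total variation distance between laws.

**Condition 1.** *The pairs $(X_i,Y_i)$ are independent and identically distributed, and $E|X_1|^2<\infty$. For some $C$ and $\beta\in(0,1]$,*
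$$d_{TV}\big((X_1+h,Y_1),(X_1,Y_1)\big)\le C|h|^\beta\qquad\text{for all }h\in\mathbb R^d .$$

The condition implies that the covariates have a density and cannot be read off exactly from the outcomes. It allows normal, log-normal and uniform covariates. It allows, for example, outcomes that are Lipschitz functions of the covariates plus nonsingular normal errors.

### 2.1 Optimization as rerandomization

Fix any $b>0$ and let $D=(Y_i,\,X_i+N^{-b}\zeta_i)_{i\le N}$, where the $\zeta_i$ are independent standard normal vectors. Thus $D$ contains the outcomes, and the covariates to any chosen polynomial accuracy.

**Theorem 1.** *Under condition 1, there are constants $B,c>0$ such that the following holds with $a=N^{-B}$.*

*i) $\max_{m\le cN}d_{TV}\big((D,Z_m^*),(D,Z_m^{RR})\big)\to0$.*

*ii) If $m\ge3dN$, then $d_{TV}(Z_m^*,Z_m^{RR})\to1$.*

*Proof.* See the supplementary material.

Every estimator, test and interval computed from $D$ and the assignments therefore has asymptotically the same distribution under the two schemes. The first scheme is an exhaustive search. The second needs only polynomially many random draws.

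The intuition is that the leading digits of the covariates determine which assignments are well balanced, while the remote digits determine which of these are best. The remote digits act as a random number generator. Since there are only $dN$ covariate values, the generator is exhausted after order $N$ assignments.

### 2.2 When the veil of ignorance holds

We next remove the data from view.

**Theorem 2.** *Suppose that condition 1 holds and $E|X_1|^4<\infty$. Then*
$$d_{TV}(Z_m^*,Z_m^{CR})\to0\quad\text{if and only if}\quad m/N\to0 .$$

*Proof.* See the supplementary material.

For $H=o(N)$, the optimally balanced design is thus asymptotically uniform over *all* designs of size $H$. In this range the veil of ignorance is a literal description of what optimization produces.

**Remark 1.** The test used to prove necessity is the assignment correlation. No other property of the assignment vectors can reveal the optimization at a smaller order of $H$.

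### 2.3 The assignment correlation at every threshold

Let $v_a=\Pr(\chi^2_{d+2}\le a)/\Pr(\chi^2_d\le a)$, the variance factor of Morgan and Rubin (2012).

**Theorem 3.** *Suppose that condition 1 holds. Let $a=a_N$ be any bounded sequence with $N_A\Pr(\chi_d^2\le a)\to\infty$. Then the design $\{z:M(z)\le a\}$ has size $H=(1+o_P(1))N_A\Pr(\chi^2_d\le a)$, and*
$$\varphi=\frac1{N-1}+\frac{d(1-v_a)^2+o_P(1)}{N^2}+O_P\!\left(\frac1{NH}\right).\tag{2}$$
*Consequently,*
$$\mathcal R=(1+o_P(1))\left(\frac2H+\frac{d(1-v_a)^2}{N^2}\right).\tag{3}$$

*Proof.* See the supplementary material.

**Remark 2.** The second term of (3) cannot be avoided. For any design, let $\Delta$ be $Ezz^T$ minus its value under complete randomization. Since $\Delta$ has zero trace and zero row sums, $\mathcal R=\|\Delta\|_F^2/N^2$. If $P$ is the projection on the centered covariates, then $\operatorname{tr}(P\Delta)=\frac N{N-1}(EM-d)$. By the Cauchy–Schwarz inequality, every design with $EM\le dv$, where $v\le1$, has $\mathcal R\ge d(1-v)^2/N^2$.

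## 3 Implications for the design of experiments

### 3.1 Rerandomization

Rerandomization has $EM=dv_a+o_P(1)$. By (3) and remark 2, it asymptotically attains the smallest variance of the MSE possible for its balance exactly when $H/N^2\to\infty$. By this measure of risk, the acceptance probability can be taken as small as
$$p_A\gg N^2/N_A$$
at no cost beyond that of the balance itself.

Below this level the risk grows through the term $2/H$, while $N\varphi$ still tends to one. A rule that tightens the threshold until $N\varphi$ rises noticeably would miss this increase, so $H$ must be monitored as well.

### 3.2 Optimal designs

A design with one mirror pair admits no useful randomization test of its own (Kallus, 2018). Theorem 1 shows that the runners-up can serve as the reference set, although they had no chance of being used.

**Corollary 1.** *Suppose that condition 1 holds, that $Y_i$ includes the potential outcomes, and that treatment has no effect. Use the best-balanced vector or its mirror, according to a coin toss. For a statistic $t(z,D)$, let $\hat p$ be the share of $z\in\mathcal W^*_H$ at which $t$ is at least its observed value. Then $\Pr(\hat p\le\alpha)\le\alpha+o(1)$, uniformly in $t$, $\alpha$ and $H\le2cN$.*

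*Proof.* Given $D$, the entries of $Z_m^{RR}$ are exchangeable, so the bound holds without error for that list. Theorem 1 transfers it to $Z_m^*$. ∎

### 3.3 Comparison with simulated assignment correlations

Table 1 compares the first two terms of (2), for $d=5$, with the medians simulated by Nordin and Schultzberg (2020). The formula is close for normal covariates. Log-normal covariates have the same limit but approach it more slowly.

**Table 1.** Assignment correlation under rerandomization

| $N$ | $p_A$ | Equation (2) | Normal | Log-normal |
|---|---|---|---|---|
| 50 | 0.1 | 0.0216 | 0.0218 | 0.0222 |
| 50 | 0.01 | 0.0221 | 0.0225 | 0.0238 |
| 50 | 0.001 | 0.0223 | 0.0227 | 0.0250 |
| 100 | 0.1 | 0.0104 | 0.0104 | 0.0105 |
| 100 | 0.01 | 0.0105 | 0.0106 | 0.0107 |
| 100 | 0.001 | 0.0106 | 0.0106 | 0.0108 |

## 4 Discussion

With continuous covariates of finite variance, strictness alone does not make assignment vectors alike in large samples. Some tail condition is needed, however. Consider one Pareto covariate with index below one. With probability bounded away from zero, its largest value exceeds the sum of the others (Darling, 1952). The best assignment then groups that unit with the $N/2-1$ smallest, and the second best differs from it by one swap.

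The guarantees average over the sampling of units. They do not hold conditionally on the exact covariates, given which the optimal design is deterministic. They also do not cover discrete covariates, growing $d$ or local search algorithms. The constants $B$ and $c$ are not explicit, and the range $cN<m<3dN$ in theorem 1 remains open.

## SUPPLEMENTARY MATERIAL

### Preliminaries

Throughout, $N$ is large, and $c,C$ are positive constants that may change from line to line. By affine invariance, we take $X_1$ to have mean zero and identity covariance.

Put $n=N/2$ and $A=|\mathcal Z|$. The two *halves* are the first and the last $n$ units. For a covariate array $x$, write $x_i^+=(1,x_i)$ and $s(z)=x^Tz/\sqrt N$. Let $\gamma_\tau$ be the $N(0,\tau^2I_d)$ density.

Call $x$ *$\epsilon$-spread* if, for both halves $I$,
$$\sum_{i\in I}\sin^2(\omega\cdot x_i^+)\ge\epsilon^2N\min(1,|\omega|^2)$$
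for all $\omega=(\theta,t)\in\mathbb R\times\mathbb R^d$ with $|\theta|\le\pi/2$ and $|t|\le e^{\epsilon^2N}$.

**Lemma 1.** *There is $\epsilon_0\in(0,1)$ such that, for $N^{-1/4}\le\epsilon\le\epsilon_0$,*
$$\Pr\big(X\text{ is not }\epsilon\text{-spread},\ \max_i|X_i|\le N\big)\le\epsilon^{cN}.$$
*The constants depend only on $d$ and the bounds in condition 1.*

*Proof.* Fix $\omega\ne0$, put $\varrho=\min(1,|\omega|)$, and let $y$ be small. If $|\sin(\omega\cdot X_1^+)|\le y\varrho$, then $X_1$ lies in the set $U$ where $\theta+t\cdot X_1$ is within $2y\varrho$ of $\pi\mathbb Z$.

If $|t|\le\sqrt y\varrho$, then $|\theta|\ge\varrho/2$. Hence $|X_1|\ge1/(4\sqrt y)$ on $U$, which has probability $O(y)$.

Otherwise, consider the translates of $U$ by $5ky\varrho\,t/|t|^2$ for integers $0\le k<y^{-1/4}$. They are disjoint, and each shift has length at most $5y^{1/4}$. Condition 1 gives $\Pr(X_1\in U)\le y^{1/4}+Cy^{\beta/4}$.

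Take $y=4\epsilon$. Except with probability $2^n(C\epsilon^{\beta/4})^{n/2}$, at least $N/4$ units in a given half have $|\sin(\omega\cdot X_i^+)|/\varrho\ge4\epsilon$. When $|X_i|\le N$, this ratio is $N^C$-Lipschitz in $\omega$ for $|\omega|\ge1$, and in radius and direction for $|\omega|\le1$. A union bound over a net of $N^Ce^{d\epsilon^2N}$ points gives the same statement with $2\epsilon$ for every $\omega$, which suffices. ∎

The next lemma uses the Fourier formula of Erdős and Rényi (1959). Let $g(z)$ be one of the functions $1$, $z_iz_j$ with $i\ne j$, or $2^n1[z_I=y]$ for a half $I$ and a sign pattern $y$. Let $\hat g(\omega)$ be the mean of $g(z)\exp(\mathrm i\sum_kz_k\,\omega\cdot x_k^+/\sqrt N)$ over all $2^N$ sign vectors. Define
$$p_g(u)=\frac{k_N}{(2\pi)^d}\int_{|\omega|\le\sqrt N}e^{-\mathrm it\cdot u}\hat g(\omega)\,d\omega,\qquad k_N=\frac{2^N}{\pi\sqrt NN_A}=\frac{1+O(1/N)}{\sqrt{2\pi}}.$$
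We write $p$ for $p_1$, and $E_z$ for expectation under complete randomization.

**Lemma 2.** *Let $x$ be $\epsilon$-spread, with $N^{-1/4}\le\epsilon\le\epsilon_0$.*

*i) Both $|p_g(u)|$ and $|E_z[g\,\gamma_\tau(u-s)]|$ are at most $C\epsilon^{-d-1}$, for all $u$ and all $\tau\ge\tau_0=e^{-\epsilon^2N/(4d)}$.*

*ii) Uniformly over convex subsets $U$ of a fixed ball, $E_z[g\,1[s\in U]]=\int_Up_g+O(e^{-c\epsilon^2N})$.*

*Proof.* Since $1[\sum z_k=0]=\pi^{-1}\int_{-\pi/2}^{\pi/2}e^{\mathrm i\theta\sum z_k}d\theta$, we have
$$E_z[g\,\gamma_\tau(u-s)]=\frac{k_N}{(2\pi)^d}\int_{|\theta|\le\pi\sqrt N/2}e^{-\mathrm it\cdot u-\tau^2|t|^2/2}\hat g(\omega)\,d\omega .$$
The function $\hat g$ is a product of factors of modulus at most one. They include $\cos(\omega\cdot x_k^+/\sqrt N)$ for all but at most two units of some half. Hence
$$|\hat g(\omega)|\le\exp\{1-\tfrac12\epsilon^2\min(N,|\omega|^2)\}\qquad\text{for }|t|\le\sqrt Ne^{\epsilon^2N}.$$
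Beyond this range the Gaussian factor is negligible. The region $|\omega|>\sqrt N$ therefore contributes $O(\sqrt N\tau_0^{-d}e^{-\epsilon^2N/2})$, and i) follows.

For $\tau=\tau_0$, the Gaussian factor can be dropped on $|\omega|\le\sqrt N$ at a cost of $N^C\tau_0^2$. This proves ii) with $s+\tau_0\zeta$ in place of $s$, where $\zeta$ is standard normal. The two indicators differ only if $|\zeta|>N$ or if $s+\tau_0\zeta$ is within $N\tau_0$ of the boundary of $U$. By i) applied to $|g|$, these events contribute $O(N^C\tau_0)$. ∎

Call $x$ *regular* if it is $\epsilon_0$-spread, $\|N^{-1}\sum x_i^+x_i^{+T}-I\|\le\epsilon_N$, and $\max|x_i|\le\epsilon_N\sqrt N$. We let $\epsilon_N\to0$ so slowly that the sample is regular with probability tending to one.

For regular $x$, the product of the cosines tends to $e^{-|\omega|^2/2}$ uniformly on bounded sets. For $g=z_iz_j$, two cosines are replaced by $\mathrm i$ times the corresponding sines. Dominated convergence gives, uniformly in $u,i,j$,
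$$p(u)=\gamma_1(u)+o(1),\qquad p_{z_iz_j}(u)=\frac{-1+x_i^T(uu^T-I)x_j}{N}\gamma_1(u)+o\!\left(\frac{|x_i^+||x_j^+|}{N}\right).\tag{A1}$$
The gradient of $p$ is bounded for the same reason.

**A perturbed sample.** Draw $(x,D)$ from the true model. Put $X=x+\eta\xi$, where $\eta=N^{-\kappa}$ and $\xi$ has independent standard normal entries. By condition 1, the law of $(X,D)$ is within $CN(\eta^\beta+N^b\eta)$ of the true law. This tends to zero for a large constant $\kappa$, so we may work with $X$ and condition on $x$. Given $x$, the matrix $X$ is independent of $D$.

Let $\mathcal E$ be the event that $\|\xi\|_F\le N$ and $X$ is $N^{-1/4}$-spread. For regular $x$ and large $\kappa$, on $\mathcal E$,
$$\|V(X)-V(x)\|+\sup_{g,u}|p_g^X(u)-p_g^x(u)|\le N^{-10},\tag{A2}$$
because $\hat g$ changes by at most $\sum_i|X_i-x_i|$ on $|\omega|\le\sqrt N$.

Lemma 1 applies to $X$ as well. By Markov's inequality, with probability tending to one, $x$ is regular and
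$$\Pr(X\text{ is regular}\mid x)=1-o(1),\qquad\Pr(\mathcal E^c\mid x)\le e^{-cN\log N}.\tag{A3}$$
Fix such an $x$. Write $S(z)=X^Tz/\sqrt N$, $p=p^x$ and $K=\{u:u^TV(x)^{-1}u\le1\}$.

For $T\subseteq\mathcal Z$, let $G_T=(z^Tz'/N)_{z,z'\in T}$. The vector $(S(z))_{z\in T}$ is normal with mean $(s(z))_{z\in T}$ and covariance $\eta^2G_T\otimes I_d$. Call $T$ *stable* if $G_T\succeq N^{-5}I$, and then let $f_T$ be the density of this vector.

Put $r_1=N^{-B/2}$, with $B$ so large that $r_1N^{2\kappa+7+4d(\kappa+3)}\le N^{-10}$. Since $|s(z)|\le C\sqrt N$, the formula for the normal density gives, for stable $T$, $u\in K^T$ and $r\le r_1$,
$$f_T(ru)=f_T(0)\big(1+O(rN^{2\kappa+7})\big),\qquad f_T(0)\le N^{|T|d(\kappa+3)}.\tag{A4}$$

Given $w>0$ and $r$ with $r^d\ge w$, define a random marked set $\Pi_r$ as follows. Take the $L_r$ vectors $z\in\mathcal Z$ with $S(z)\in rK$. Keep each independently with probability $\vartheta_r=w/r^d$, and give it the mark $S(z)/r$.

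The event that $\Pi_r$ contains a stable set $T$ with marks $u$ has density $w^{|T|}f_T(ru)$. By (A4), this hardly depends on $r$. Put $\Lambda=Aw|K|p(0)$. Lemma 2 and (A2) give
$$\vartheta_{r_1}L_{r_1}=\Lambda(1+O(N^{-10}))\text{ on }\mathcal E,\qquad\vartheta_{r_1}L_{r_1}\le Cr_1^{-d}\Lambda\text{ always}.\tag{A5}$$

**Lemma 3.** *Let $x$ be regular and $r_1\le r\le C$. Draw $z,z'$ independently and uniformly from the assignment vectors with $s\in rK$, and put $\rho=z^Tz'/N$. Then*
$$E\rho^2=\frac1{N-1}+\frac{d(1-v_{r^2})^2+o(1)}{N^2},\qquad\operatorname{Var}E[\rho^2\mid z]=o(N^{-3}),\qquad E\rho^4=O(N^{-2}).$$
*On $\mathcal E$, the same holds with $S$ in place of $s$, and $E\rho^2$ changes by $O(N^{-10})$.*

*Proof.* Define $\Delta$ as in remark 2, so that $E\rho^2=1/(N-1)+\|\Delta\|_F^2/N^2$. Lemma 2 and (A1), together with $\sum|x_i|^4=o(N^2)$, give
$$\|\Delta+(1-v_{r^2})xx^T/N\|_F=o(1).$$
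This proves the first claim. It also shows that the nuclear norm satisfies $\|\Delta\|_*=o(\sqrt N)$.

By lemma 2, each sign pattern on a half has probability at most $C2^{-n}$. Splitting a vector $y$ into halves gives $E(y^Tz)^4\le C|y|^4$, which proves the third claim. Diagonalizing $\Delta$ then gives $E(z^T\Delta z)^2\le C\|\Delta\|_*^2=o(N)$. Since $E[\rho^2\mid z]=1/(N-1)+z^T\Delta z/N^2$, the second claim follows. The statements on $\mathcal E$ follow in the same way from lemma 2 and (A2). ∎

### Proof of theorem 1

Let $c_0$ be the constant from the proof below, and let $J=\lfloor c_1N\rfloor$ with $c_1$ small. Call $T\subseteq\mathcal Z$ *good* if

- $|T|\le J$;
- $c_0^2I\preceq G_T\preceq4I$;
- every vector in $\mathcal Z\setminus T$ is at distance at least $1/N$ from the span of $T$.

Subsets of good sets are good. Adding any one vector to a good set leaves the smallest eigenvalue above $cN^{-3}$, so the enlarged set is stable. The next lemma is a quantitative form of a theorem of Odlyzko (1988).

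**Lemma 4.** *For $j\le J$ there is a set $\Omega_j$ of $j\times n$ sign matrices, containing all but a fraction $e^{-cN}$ of them, with the following property. If both halves of a matrix $Z$ with rows $\pm z$, $z\in T$, lie in $\Omega_{|T|}$, then $T$ is good.*

*Proof.* Let $R$ be a uniform $j\times n$ sign matrix, and let $\sigma$ be one of its columns. Define $\Omega_j$ by three requirements on $y\in\mathbb R^j$:

(a) $|R^Ty|\le2\sqrt n|y|$ for all $y$;

(b) $\|R^Ty\|_1\ge c_0n|y|$ for all $y$;

(c) $\operatorname{dist}(R^Ty,\{\pm1\}^n)\ge c\sqrt n$ whenever $|y|\le2/c_0$ and $y$ is at distance at least $c_0/13$ from every signed coordinate vector $\pm e_i$.

Requirement (a) fails with probability at most $e^{-cn}$ when $j/n$ is small (Vershynin, 2018, Theorem 4.6.1).

For a unit vector $y$, the Paley–Zygmund inequality gives $\Pr(|y^T\sigma|\ge1/2)\ge3/16$. For $y$ as in (c), the quantity
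$$E\big((y^T\sigma)^2-1\big)^2=(|y|^2-1)^2+2\Big(|y|^4-\sum_iy_i^4\Big)$$
is bounded below, since both terms are small only near some $\pm e_i$. The fourth moment of $(y^T\sigma)^2-1$ is bounded, so the same inequality gives $\Pr(\big||y^T\sigma|-1\big|\ge c)\ge c$.

By Chernoff's bound, (b) and (c) hold for a fixed $y$, with twice the stated lower bounds, except with probability $e^{-cn}$. A net of $C^j$ points and (a) extend them to all $y$ if $c_1$ is small.

Suppose that both halves of $Z$ lie in $\Omega_j$. Then (a) and (b) give the bounds on $G_T$. Let $|Z^Ty-z|<1/N$ for a sign vector $z$, so that $|y|\le2/c_0$. By (c), after a change of sign, $y=e_i+y'$ with $|y'|<c_0/13$.

If $z$ differs from row $i$ in $k\ge1$ places, then (a) gives $\sqrt k\le2\sqrt N|y'|$. By (b),
$$c_0N|y'|\le3k\le12N|y'|^2,$$
which is a contradiction. So $z$ equals row $i$. ∎

We choose $w$ so that $\Lambda=c_2N$. The constants are fixed in the order $\kappa,B,c_1,c_2$.

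**Step 1: sets that are not good have little mass.** Put $\mu(T)=(w|K|)^{|T|}f_T(0)$. For good $T$, the bounds on $G_T$ give
$$f_T(0)\le C^{|T|}\prod_{z\in T}\gamma_{2\eta}(s(z)).$$
By lemma 2, the assignment vectors with a given pattern on a given half have total weight $\sum\gamma_{2\eta}(s(z))\le CA2^{-n}$. Hence
$$\sum_{T\text{ good},\,|T|=j}\mu(T)\le(C\Lambda)^j/j!.\tag{A6}$$

For good $T$ and $z\notin T$, the conditional density of $S(z)$ given the values on $T$ is at most $N^C$. Therefore $\mu(T\cup\{z\})\le N^Cw\,\mu(T)$. The number of $z$ with a given pattern on a half is also at most $CA2^{-n}$.

Thus, on each half, the weighted count of the $(j+1)$-tuples is at most $(CA)^{j+1}$ times the law of a uniform sign matrix. Let $\mathcal B$ be the family of sets that are not good but consist of a good set and one more vector. Apply lemma 4 when $j<J$, and bound the probability by one when $j=J$. This gives
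$$\sum_{T\in\mathcal B}2^{|T|}\mu(T)\le N^C\left(e^{C\Lambda-cN}+(C\Lambda/J)^J\right)=o(1)\tag{A7}$$
for small $c_2$. Every set that is not good contains a member of $\mathcal B$. So for each $r\le r_1$, the set $\Pi_r$ is good with probability $1-o(1)$.

**Step 2: from the optimum to an exponentially small threshold.** Let $r_0=w^{1/d}$, so that $\Pi_{r_0}$ involves no thinning. Let $\delta=e^{-c_3N}$. We choose $c_3$, independently of $c_2$, so small that $\vartheta_\delta$ is exponentially small and that the error in lemma 2 for regular arrays is exponentially smaller than $\delta^d$.

We compare $\Pi_{r_0}$ with $\Pi_\delta$ by a factorial moment expansion (Błaszczyszyn, 1995), stopped at the first set that is not good. Schmidt (1958) uses a related sieve for random lattices.

Let $F$ be a function of marked sets with $|F|\le1$. Put $\tilde F(T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}F(T')$, with the marks carried along. Then $|\tilde F(T)|\le2^{|T|}$ and
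$$F(\Pi)=\sum_{T\subseteq\Pi}\tilde F(T).$$

Order $\mathcal Z$ arbitrarily. Each $T$ that is not good has a shortest initial segment $T_0$ that is not good, and $T_0\in\mathcal B$. Let $\Pi'$ be the part of $\Pi$ that comes after $T_0$. The terms with initial segment $T_0$ sum to
$$\sum_{T'\subseteq\Pi'}\tilde F(T_0\cup T')=\sum_{T'\subseteq T_0}(-1)^{|T_0\setminus T'|}F(T'\cup\Pi'),$$
which is at most $2^{|T_0|}$ in absolute value.

Take expectations and use (A4), (A6) and (A7). For $r\in\{r_0,\delta\}$,
$$\Big|EF(\Pi_r)-\sum_{T\text{ good}}w^{|T|}f_T(0)\int_{K^T}\tilde F(T,u)\,du\Big|\le N^C\delta\,e^{C\Lambda}+o(1).$$
The right side tends to zero for small $c_2$, uniformly in $F$. The sum on the left does not depend on $r$. Therefore $d_{TV}(\Pi_{r_0},\Pi_\delta)\to0$.

**Step 3: from an exponentially small threshold to a polynomial one.** Let $Q$ be the measure on good marked sets with density $e^{-\Lambda}w^{|T|}f_T(0)$. By (A4), (A5) and (A3), its total mass is at most
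$$(1+o(1))e^{-\Lambda}\sum_{j\le J}\frac{E(\vartheta_{r_1}L_{r_1})^j}{j!}\le(1+o(1))\big(1+(Cr_1^{-d})^Je^{-cN\log N}\big).$$
This is $1+o(1)$ for small $c_1$.

Let $r\in\{\delta,r_1\}$. On the event that $\mathcal E$ holds and $X$ is regular, lemma 2 and (A2) give $\vartheta_rL_r=\Lambda+o(1)$. On this event, the chance that thinning keeps exactly a given $j\le J$ of the $L_r$ vectors is
$$\vartheta_r^j(1-\vartheta_r)^{L_r-j}\le(1+o(1))\vartheta_r^je^{-\Lambda}.$$
By (A4) and step 1, a part of the law of $\Pi_r$ with mass $1-o(1)$ is therefore bounded by $(1+o(1))Q$. Since $Q$ has mass at most $1+o(1)$, both laws are within $o(1)$ of $Q$. By step 2, so is the law of $\Pi_{r_0}$.

**Step 4: ranking.** Let $m\le\Lambda/3$. By (A5), the set $\Pi_{r_1}$ has more than $m$ points with probability tending to one. The same is then true of $\Pi_{r_0}$.

Under $Q$, given the set, the marks are independent and uniform on $K$. Ranking by $u^TV(x)^{-1}u$ therefore lists the set in uniformly random order. With probability tending to one, the square roots of these values are at least $N^{-3}$ apart. By (A2), replacing $V(x)$ by $V(X)$ then leaves the first $m$ places unchanged.

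Hence $Z_m^*$ is within $o(1)$ in total variation of a random ordered sample of size $m$ from $\Pi_{r_1}$. This is a sample without replacement from $\{z\in\mathcal Z:S(z)\in r_1K\}$. By lemma 2 and (A2), that set is exponentially large and differs from $\{z\in\mathcal Z:M(z)\le r_1^2\}$ by a fraction $O(N^{-10})$. So the sample is within $o(1)$ of $Z_m^{RR}$.

All bounds hold given $x$ and uniformly in $m$. This proves i) with $c=c_2/3$.

**Step 5: the converse.** Ties have probability zero. Thus $Z_m^*$ is determined by the signs of the polynomials $\det(V)(M(z)-M(z'))$, which have degree $2d$ in $dN$ variables.

Warren (1968) shows that $k\ge v$ polynomials of degree at most $\ell$ in $v$ variables have at most $(4e\ell k/v)^v$ strict sign patterns. So $Z_m^*$ almost surely lies in a fixed set of $2^{(2+o(1))dN^2}$ lists. For regular $X$, any given list has probability at most $(N^C2^{-N})^m$ under $Z^{RR}_m$. For $m\ge3dN$, the whole set has probability tending to zero. This proves ii). ∎

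### Proof of theorem 2

We return to the unperturbed model and take $a=N^{-B}$.

**Sufficiency.** Let $m=o(N)$. By theorem 1, it suffices to compare $Z_m^{RR}$ with $Z_m^{CR}$. We use a truncated second moment, as is done for spiked matrix models (Perry et al., 2018).

Let $\mathcal F$ be the event that $X$ is regular and $\sum|X_i|^4\le CN$. Its probability tends to one for large $C$. Let $\ell$ be the density of the law of $Z_m^{RR}$, restricted to $\mathcal F$, with respect to the law of $Z_m^{CR}$. Since $E\ell\to1$, it is enough to show that $E\ell^2\le1+o(1)$.

Let primes refer to an independent copy $X'$. Then
$$E\ell^2=E[1_{\mathcal F\cap\mathcal F'}\Gamma^m],\qquad\Gamma=\frac{\Pr_z(M\le a,\,M'\le a)}{\Pr_z(M\le a)\Pr_z(M'\le a)}.$$
Apply lemmas 1 and 2 to the $2d$ covariates $(X,X')$, with $\epsilon_0$ chosen small enough for them too. On $\mathcal F\cap\mathcal F'$ we always have $\Gamma\le N^C$. If $(X,X')$ is $\epsilon$-spread, we have $\Gamma\le C\epsilon^{-2d-1}$.

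Classify the arrays by the largest $\epsilon=2^{-k}\epsilon_0\ge N^{-1/4}$ for which they are $\epsilon$-spread. Those that are not $\epsilon_0$-spread contribute at most
$$\sum_{k\ge1}(2\epsilon)^{cN}(C\epsilon^{-2d-1})^m+(2N^{-1/4})^{cN}N^{Cm}=o(1).$$

Now consider an $\epsilon_0$-spread array with bounded average fourth moment. Its matrix $W=N^{-1}\sum x_i^+x_i^{+T}$ has eigenvalues bounded above and below. For $|\omega|\le N^{1/8}$, the product of the cosines equals $e^{-\omega^TW\omega/2}(1+O(|\omega|^4/N))$, and larger $\omega$ contribute negligibly to $p(0)$.

Hence $p(0)$ equals the normal density at zero with the sample covariance, up to a factor $1+O(1/N)$. Apply this to $X$, $X'$ and $(X,X')$, and let $\hat R$ be the sample cross-covariance of $X$ and $X'$. We obtain
$$\Gamma=(1+O(1/N))\det(I-V^{-1}\hat RV'^{-1}\hat R^T)^{-1/2}\le\exp(C\|\hat R\|_F^2+C/N).$$

It remains to control $\hat R$, which we do by self-normalization (Bercu and Touati, 2008). For independent centered $U_i$, the inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives
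$$E\exp\Big\{\lambda\sum U_i-\tfrac{\lambda^2}2\sum(U_i^2+EU_i^2)\Big\}\le1 .$$
Take $U_i=X_{ik}X'_{il}$, and then $U_i=X_{ik}$. In both cases $\sum U_i^2\le CN$ on $\mathcal F\cap\mathcal F'$. It follows that
$$\Pr(\mathcal F\cap\mathcal F',\ \sqrt N\|\hat R\|_F\ge t)\le Ce^{-ct^2}.$$
The $\epsilon_0$-spread arrays therefore contribute at most $1+O(m/N)$, as required.

**Necessity.** Suppose that $m/N$ is bounded below along a subsequence. Truncating the lists can only reduce the distance, so we may take $m=\lfloor c'N\rfloor$ with $0<c'\le c$. By theorem 1, we may replace $Z_m^*$ by $Z_m^{RR}$, conditioned on $X$ being regular.

Put $U=N^2(\varphi-1/(N-1))$. The variance of the U-statistic $\varphi$ is at most
$$\frac4m\operatorname{Var}E[\rho^2\mid z]+\frac4{m^2}E\rho^4 .$$
By lemma 3, $U$ has mean $d+o(1)$ and a bounded second moment. Under $Z_m^{CR}$ it has mean zero and a bounded second moment.

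By the Cauchy–Schwarz inequality, the squared difference of the means is at most $2d_{TV}$ times the sum of the second moments. So $d_{TV}$ is bounded away from zero. ∎

### Proof of theorem 3

Put $r=\sqrt a$. If $r\ge r_1$, lemma 2 and (A1) give the claim about $H$, which is then exponentially large. Since $\varphi=E\rho^2+O(1/H)$, lemma 3 gives (2).

Now let $r<r_1$. Use the perturbed sample with $w=r^d$, so that $\Pi_r$ involves no thinning. Then $\Lambda=(1+o(1))A\Pr(\chi_d^2\le a)\to\infty$. Let $\varphi_0$ be the value of $E\rho^2$ in lemma 3 for $x$ and $r_1$, and put
$$U(\Pi)=\sum_{z\ne z'\in\Pi}\big((z^Tz'/N)^2-\varphi_0\big).$$
The expectation $EU(\Pi)^2$ is a sum, with bounded coefficients, of the probabilities $\Pr(T\subseteq\Pi)$ over sets of two, three or four vectors.

If such a set is linearly independent, its integer Gram determinant is at least one, so the set is stable. By (A4), the contributions of these sets for $\Pi_r$ and $\Pi_{r_1}$ differ by $O(N^{-10}\Lambda^4)$ in total.

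Any three distinct vectors in $\mathcal Z$ are linearly independent. A dependent quadruple thus satisfies a relation with four nonzero coefficients. By Sperner's theorem, at most six of the sixteen sign patterns satisfy such a relation, so there are $O(6^N)$ dependent quadruples. Each lies in $\Pi_r$ or $\Pi_{r_1}$ with probability at most $N^Cw^3$. Together they contribute at most $N^C(6/8)^N\Lambda^3$.

We may therefore compute with $\Pi_{r_1}$, which given $X$ is an independent thinning. On $\mathcal E$, use lemma 3 and (A5). Allowing repeated vectors in the sums costs only $O(\Lambda^4/L_{r_1})$. Off $\mathcal E$, use (A3) and (A5). This gives
$$EU(\Pi_r)^2=O(\Lambda^2N^{-2})+o(\Lambda^3N^{-3})+O(\Lambda^4N^{-10})=O(\Lambda^2N^{-2})+o(\Lambda^4N^{-4}).$$
The same comparison for sets of one and two vectors gives $E|\Pi_r|\sim\Lambda$ and $\operatorname{Var}|\Pi_r|=o(\Lambda^2)$. Hence $|\Pi_r|/\Lambda\to1$ in probability, and the assignment correlation of $\Pi_r$ is
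$$\varphi_0+O_P\!\left(\frac1{N\Lambda}\right)+o_P(N^{-2}).$$

Finally, by (A2), on $\mathcal E$ the sets $\Pi_r$ and $\{z\in\mathcal Z:M(z)\le a\}$ differ only in vectors for which $S(z)$ lies in a fixed shell of volume $O(r^dN^{-10})$. By lemma 2 i) with $\tau=\eta$, the expected number of such vectors is $O(\Lambda N^{-10})$. They change $H/\Lambda$ and $\varphi$ by $O_P(N^{-10})$.

Since $v_a$ and $v_{r_1^2}$ both tend to zero, (2) follows from lemma 3. Substituting (2) in (1) gives (3). ∎
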